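# A Short Corrected Analysis of Active Learning of Transferable Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

TRAVEL is an active sampling strategy for estimating the rewards compatible with an expert's behavior. The main theorem of Ramponi, Metelli & Restelli (2021) gives it a gap-dependent sample complexity. We show that this theorem is false as stated, already with two states, so it has no proof at full strength. We then give a short, self-contained proof of a corrected version, which bounds the total number of samples at the original rate. One invariant replaces the original chain of simulation and policy propagation lemmas, and one convexity inequality counts the samples.

## 1. Introduction

Inverse Reinforcement Learning (IRL, Ng & Russell, 2000) looks for the rewards under which an observed expert is optimal. Ramponi, Metelli & Restelli (2021; RMR below) study how many calls to a generative model are needed to estimate this *feasible set*, with the error measured in a second, known environment. Their Theorem 6.1 asserts that TRAVEL is accurate for arbitrary target rewards, while rarely sampling the actions that are poor for one particular reward. This raises a first question:

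(Q1) *Can these two properties hold together?*

They cannot, because an action that is poor for one feasible reward can be optimal for another. We therefore ask:

(Q2) *Under which conditions is the stated rate valid, and how directly can it be proved?*

**Contributions** We show that RMR's transfer assumption makes the source and target feasible sets equal (Section 3). After recalling the algorithm (Section 4), we refute three aspects of the original statement (Section 5). We then prove a corrected theorem and list how it differs from the original (Section 6). The proofs, in Appendix A, use only the Bellman equations, Hoeffding's inequality, and elementary calculus and linear algebra.

## 2. Preliminaries

**Environments** The source $(P,\gamma)$ and the known target $(P',\gamma')$ share $S$ states and $A$ actions, with $SA\ge2$, $0<\gamma<1$ and $0\le\gamma'<1$. We write $(PV)(s,a)=\sum_{s'}p(s'|s,a)V(s')$ and $(EV)(s,a)=V(s)$. The expert $\pi^E$ is deterministic, and we call $(s,\pi^E(s))$ an *expert pair*. Inequalities are entrywise, norms are sup-norms, and $B=R_{\max}/(1-\gamma)$.

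**Value Functions** The symbols $V^\pi_r,Q^\pi_r,V^*_r,Q^*_r$ always refer to the *target*, and the superscript $E$ stands for $\pi^E$. We use three standard facts (Puterman, 1994; Ng et al., 1999).

- **(F1)** $V^\pi_r$ and $Q^\pi_r$ are linear and monotone in $r$.
- **(F2)** Adding $(E-\gamma'P')U$ to $r$ adds $U$ to every V-function and $EU$ to every Q-function, by telescoping.
- **(F3)** $Q=Q^*_r$ if and only if $r=Q-\gamma'P'\max_aQ$. The greedy policies of $Q^*_r$ are exactly those that are optimal from every state.

**Feasible Rewards** By the Bellman optimality equation, the rewards that make $\pi^E$ optimal in the source form the set
$$\mathcal R=\{(E-\gamma P)V-\zeta:\ V\in\mathbb R^S,\ \zeta\ge0,\ \zeta=0\text{ on expert pairs}\}.$$
We call $V$ the *potential* of the reward and $\zeta$ its *gap*. The potential is the expert's value in the source, so $\|r\|\le R_{\max}$ implies $\|V\|\le B$.

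## 3. Transferring Feasible Rewards

Let $\mathcal R'$ be the feasible set of the target's expert. We retain RMR's Assumption 4.1.

**Assumption 3.1.** $\mathcal R\subseteq\mathcal R'$.

**Lemma 3.1** (Rigidity)**.** *Under Assumption 3.1, the target's expert is $\pi^E$, the operators $E-\gamma P$ and $E-\gamma'P'$ have the same range, and $\mathcal R=\mathcal R'$.*

By (F2), potentials therefore play no role when policies are compared, and the gap of $r\in\mathcal R$ equals its negative target advantage $EV^*_r-Q^*_r$. The lemma also shows how strong the assumption is: the target model and one expert query per state determine $\mathcal R$. Like RMR's theorem, our results concern the estimate built from source samples.

## 4. Sampling with a Generative Model

A query at $(s,a)$ returns a next state and $\pi^E(s)$. Let $N_k$ be the counts after iteration $k$, and let $N^+=\max\{1,N\}$. The empirical model $\widehat P_k$ has zero rows at unsampled pairs, and the estimated expert plays a default action at unvisited states. Substituting both into the formula for $\mathcal R$ gives $\widehat{\mathcal R}_k$.

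RMR's Definition 5.1 requires, for targets $\bar r\in\mathcal R$ and $\check r\in\widehat{\mathcal R}_K$, that with probability at least $1-\delta$
$$\inf_{\hat r\in\widehat{\mathcal R}_K}\|Q^*_{\bar r}-Q^*_{\hat r}\|\le\epsilon,\qquad \inf_{r\in\mathcal R}\|Q^*_{\check r}-Q^*_r\|\le\epsilon.\tag{1}$$
Their confidence widths are $C_k=C(N_k)=b_k+f(N_k^+)$, where
$$b_k(s,a)=B\,\mathbb 1\{s\text{ is unvisited}\},\qquad f(x)=\gamma B\sqrt{\frac{2\ell(x)}x},\qquad \ell(x)=\log\frac{12SAx^2}\delta .$$
The function $f$ is decreasing and convex on $[1,\infty)$, since $\ell\ge\log24$ gives
$$\frac{xf'}f=\frac1\ell-\frac12\le-\frac16,\qquad \frac{x^2f''}f=\frac34-\frac2\ell-\frac1{\ell^2}>0.\tag{2}$$

RMR use two objectives, and we treat both:

- The *V-version* has $\Phi(\pi,C)=\|V^\pi_C\|$. It corresponds to the last display of their proof and to their implementation.
- The *Q-version* has $\Phi(\pi,C)=\|Q^\pi_C\|$. It corresponds to their Section 6.

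**Algorithm 1** (TRAVEL with nested policy sets)**.** The inputs are $\delta,\epsilon,n_{\max}$ and an IRL algorithm $\mathscr A$. Start with $k=0$, $N_0=0$, $\epsilon_0=R_{\max}/(1-\gamma')$, and $\Pi_0$ the set of all policies. While $\epsilon_k>\epsilon$:

1. Among integer allocations $\nu\ge0$ of total at most $n_{\max}$, choose one attaining
$$\epsilon_{k+1}=\min_\nu\ \sup_{\pi\in\Pi_k}\Phi\big(\pi,C(N_k+\nu)\big)\qquad(\sup\emptyset=0).$$
2. Collect these samples, increase $k$ by one, and let $r_k=\mathscr A(\widehat{\mathcal R}_k)\in\widehat{\mathcal R}_k$.
3. Set $\Pi_k=\{\pi\in\Pi_{k-1}:V^*_{r_k}-V^\pi_{r_k}\le4\epsilon_k\}$.

Step 3 follows RMR's Appendix B.4.1, except that they do not intersect with $\Pi_{k-1}$. Their Equation (2) and Appendix D impose the constraint only under the initial distribution being maximized over. We have also scaled $\epsilon_0$ by $R_{\max}$.

Let $V_k,\bar V,\check V$ be the potentials of $r_k,\bar r,\check r$, all of norm at most $B$ as in RMR. Let $\zeta_k,\bar\zeta,\check\zeta$ be their gaps. The *good event* $\mathcal E$ is that
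$$\gamma|(P-\widehat P_k)W|\le f(N_k^+)\qquad\text{for all }k\ge1\text{ and }W\in\{V_k,\bar V,\check V\}.$$

**Lemma 4.1** (Good Event)**.** *We have $\Pr(\mathcal E)\ge1-\delta$ in each of two cases:*

*(a) $V_k=V$ for all $k$, and $V,\bar V,\check V$ are fixed before sampling;*

*(b) the potentials depend arbitrarily on the data, and $\ell$ is replaced by $\ell+S\log2$.*

## 5. Refuting the Original Statement

Suppose TRAVEL stops at iteration $K$. RMR's Theorem 6.1 asserts (1) for arbitrary targets, together with $N_K(s,a)\le\widetilde O(T(s,a))$, where
$$T(s,a)=\frac{\gamma^2R_{\max}^2}{(1-\gamma)^2\epsilon_K^2}\min\left\{\frac1{(1-\gamma')^2},\ \frac{\epsilon_{K-1}^2}{\zeta(s,a)^2}\right\}.\tag{3}$$
There, $\zeta$ is the negative target advantage of the feasible reward nearest to $r_K$.

**Proposition 5.1** (Counterexamples)**.** *Each of the following failures occurs with identical source and target, for every variant of TRAVEL described above.*

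*(a) Guarantee (1) and the bounds $N_K\le\widetilde O(T)$ cannot both hold, even for one fixed target and $S=A=2$.*

*(b) With the original widths, (1) can fail with probability one for a data-dependent $\check r$, even when $\zeta=0$.*

*(c) The bound $N_K(s,a)\le\widetilde O(T(s,a))$ can fail at an individual pair, even when $\zeta=0$.*

## 6. Proving the Corrected Statement

The samples are allocated using the rewards before $r_K$, whereas (3) refers to $r_K$. The following assumption links them.

**Assumption 6.1** (Stable Gaps)**.** *Some $\tilde r\in\mathcal R$ with $\|\tilde r\|\le R_{\max}$ has a gap $\zeta$ such that $\zeta-b_k\le\zeta_k\le2\zeta+b_k$ for all $k\ge1$.*

For example, this holds if $\mathscr A$ keeps the gaps of all estimated non-expert actions in $[\beta,2\beta]$, for a fixed $0\le\beta\le R_{\max}/2$. From now on, (3) refers to this $\zeta$.

**Theorem 6.1** (Sample Complexity of TRAVEL, Corrected)**.** *Let Assumptions 3.1 and 6.1 hold, with $n_{\max}\ge3SA$ and $\epsilon<B$. On $\mathcal E$, if Algorithm 1 stops at iteration $K\ge1$, then:*

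*(i) Both inequalities in (1) hold with accuracy $\epsilon_K$ whenever $\bar\zeta\ge\zeta$ and $\check\zeta\ge\zeta$. The Q-version needs no condition on $\bar\zeta$.*

*(ii) In the V-version, the total number of samples is*
$$n\le\widetilde O\Big(SA+\sum_{s,a}T(s,a)\Big).$$
*In the Q-version, $\gamma^2B^2/\epsilon_K^2$ is added to each $T(s,a)$. With the widths of Lemma 4.1(b), these bounds are multiplied by $S$.*

The pair $(\tilde r,r_K)$ always satisfies the conditions in (i), and every pair does when $\zeta=0$. Since $\zeta_K\le2\zeta$ at termination, (ii) also holds with the gap of $r_K$ in place of $\zeta$.

The proof rests on one invariant: a policy whose accumulated gap is at most its accumulated uncertainty is never discarded.

**Lemma 6.1** (Invariant)**.** *Let $G_k=\{\pi:V^\pi_\zeta\le V^\pi_{C_k}\}$. Under the hypotheses of Theorem 6.1, for $1\le k\le K$,*
$$G_k\subseteq\Pi_k,\qquad V^*_{C_k-\zeta}\le\epsilon_k,\qquad V^\pi_\zeta\le6\epsilon_k\ \text{ for all }\pi\in\Pi_k.$$

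The second conclusion yields (i), and the third yields (ii).

**Comparison with the Original** Proposition 5.1 accounts for three changes: the condition on the targets' gaps, the two cases of Lemma 4.1, and the bound on the total instead of each count. The extra term in the Q-version is unavoidable, since there $\epsilon_K\ge f(N_K^+(s,a))$ at every pair. The term $SA$ comes from rounding.

We do not prove that the other additions are necessary. These are nesting, Assumption 6.1 with its choice of reference reward, and the ranges of $n_{\max}$ and $\epsilon$. Nesting is implicit in the last step of RMR's Lemma B.8, which bounds the uncertainty of a policy in $\Pi_k$ by a maximum over $\Pi_{k-1}$.

## 7. Conclusions

The gap-dependent rate of TRAVEL holds, under the conditions above, for the total number of samples and for targets whose gaps dominate those that guide the sampling. The original claim for arbitrary targets is false. One question remains:

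(Q3) *Does Theorem 6.1(ii) hold without nesting the policy sets?*

## A. Proofs and Derivations

### A.1. Proofs of Sections 3 and 4

*Proof of Lemma 3.1.* The reward $-\mathbb 1\{a\ne\pi^E(s)\}$ lies in $\mathcal R\subseteq\mathcal R'$, and $\pi^E$ is its only optimal policy in any environment. So the target's expert is $\pi^E$.

For any $V$, both rewards $\pm(E-\gamma P)V$ lie in $\mathcal R'$. Their target gaps are nonnegative and opposite, hence zero. So the range of $E-\gamma P$ lies in that of $E-\gamma'P'$. Both ranges have dimension $S$, because on expert pairs each operator is the identity minus a strict contraction. The ranges are therefore equal, and so are the feasible sets. □

*Proof of Lemma 4.1.* Draw in advance an i.i.d. sequence of next states for each pair, and fix $W$ with $\|W\|\le B$. By Hoeffding's inequality (1963), a mean of $x$ independent variables in $[-B,B]$ deviates from its expectation by more than $t$ with probability at most $2e^{-xt^2/(2B^2)}$.

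The required bound thus fails after $x\ge1$ samples of a given pair with probability at most $2e^{-\ell(x)}$. At unsampled pairs it holds because $\gamma B\le f(1)$. Summing over pairs and $x$ gives $\delta\pi^2/36<\delta/3$, and a union bound over three potentials proves (a).

For (b), apply the same bound to the $2^S$ vertices of $[-B,B]^S$, and extend it to the cube by convexity. Note that (2) remains valid for the enlarged $\ell$. □

### A.2. Proofs of Section 5

*Proof of Proposition 5.1.* Throughout, $P'=P$, $\gamma=\gamma'=1/2$, $R_{\max}=1$ and $\delta=1/5$. Ties between allocations are broken by a fixed rule. In (a) and (b) there are two actions: *stay* is a self-loop, and *jump* leads to a uniformly random state. Both the expert's action and the default action are *stay*.

**(a)** Take states $\{0,1\}$ and $n_{\max}=12$. Let $\mathscr A$ always return $-\mathbb 1\{a=\text{jump}\}$, which is feasible with gap $1$ at *jump*. The sequences $N_k$ and $\epsilon_k$ are then deterministic.

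For $k\ge1$, adding two samples to every pair multiplies each width by at most $e^{-1/(78k)}$, by (2) and $N_k^+\le12k$. The policy constraint is initially vacuous and tightens as $\epsilon_k$ decreases. By induction, the constraint sets are automatically nested and $\epsilon_{k+1}\le e^{-1/(78k)}\epsilon_k$. Hence $\epsilon_k$ decreases strictly to zero.

Also $\epsilon_k\ge C_k(s,\text{stay})\ge f(12k)$, which rules out exponential decay. So $\epsilon_{K-1}\le2\epsilon_K$ for infinitely many $K$. Choose a large such $K$ and set $\epsilon=\epsilon_K$. The algorithm stops at $K$, and the claimed bound gives
$$N:=N_K^+(0,\text{jump})\le\operatorname{polylog}(1/\epsilon).$$

Both *stay* pairs have been sampled, since $\epsilon<f(1)$. Every $\hat r\in\widehat{\mathcal R}_K$ therefore has potential $2\hat r(\cdot,\text{stay})$ and satisfies
$$\Lambda(\hat r):=\hat r(0,\text{jump})+\sum_s\widehat p_K(s|0,\text{jump})\,\hat r(s,\text{stay})-2\hat r(0,\text{stay})\le0.$$
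Let $\bar r$ have potential $(0,-1)$ and zero gap, so that $\|\bar r\|\le1$. Then $\Lambda(\bar r)=\frac14-\frac12\widehat p_K(1|0,\text{jump})$. By symmetry of the binomial distribution, this is at least $1/(4N)$ with probability at least $1/4>\delta$.

We have $|\Lambda(\rho)|\le4\|\rho\|$, and (F3) gives $\|\bar r-\hat r\|\le\frac32\|Q^*_{\bar r}-Q^*_{\hat r}\|$. On that event, the first infimum in (1) is thus at least $1/(24N)$, which exceeds $\epsilon$ for large $K$.

**(b)** Take $S$ large, $\mathscr A\equiv0$ and $\epsilon=1/8$. Let $t=O(\log S)$ be the least positive integer with $f(t)\le1/16$, and let $n_{\max}=2St$. The uniform allocation shows that $\epsilon_1\le\epsilon$, so $K=1$ and all *stay* pairs are sampled.

Some state $s$ has $N_1(s,\text{jump})\le2t$. Let $X$ consist of $s$ and the observed successors of $(s,\text{jump})$, and set
$$\check r(x,\text{stay})=\mathbb 1\{x\notin X\},\qquad\check r(x,\text{jump})=-\mathbb 1\{x\ne s\}.$$
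This reward lies in $\widehat{\mathcal R}_1$, with potential $2\cdot\mathbb 1\{x\notin X\}$. In the true model,
$$Q^*_{\check r}(s,\text{jump})\ge1-|X|/S>\tfrac12,\qquad Q^*_{\check r}(s,\text{stay})=\tfrac12Q^*_{\check r}(s,\text{jump}).$$
Every $r\in\mathcal R$ has $Q^*_r(s,\text{jump})\le Q^*_r(s,\text{stay})$. So the second infimum in (1) exceeds $1/8$.

**(c)** Take one action and $t^2+1$ states, all leading to a single state $h$. The objective is $C(h)+\max_sC(s)$. With $n_{\max}=(t^2+1)t$ we get $f(t)\le\epsilon_1\le2f(t)$, so every state receives $\widetilde\Omega(t)$ samples. For large $t$, set $\epsilon=\epsilon_1$, so that $K=1$.

The claimed bound gives $N_1(h)=\widetilde O(t)$. Moving one sample from every other state to $h$ would then lower $C(h)$ by $\widetilde\Omega(t^{-1/2})$. By (2), it would raise each other width by only $\widetilde O(t^{-3/2})$. This contradicts the optimality of the allocation. □

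### A.3. Proofs of Section 6

*Proof of Lemma 6.1.* Trivially $G_0\subseteq\Pi_0$. Suppose $G_{k-1}\subseteq\Pi_{k-1}$. Since $C_k\le C_{k-1}$, we have $G_k\subseteq\Pi_{k-1}$. In both versions, $V^\pi_{C_k}\le\epsilon_k$ for all $\pi\in\Pi_{k-1}$.

The set $G_k$ consists of the policies with nonnegative value for the reward $C_k-\zeta$. It contains $\pi^E$, and hence an optimal policy for that reward. Therefore $V^*_{C_k-\zeta}\le\epsilon_k$.

By Lemma 3.1 and (F2), Step 3 is unchanged if $r_k$ is replaced by
$$\rho=r_k-(E-\gamma P)V_k=\gamma(P-\widehat P_k)V_k-\zeta_k.$$
The event $\mathcal E$ and Assumption 6.1 give $-C_k-2\zeta\le\rho\le C_k-\zeta$. For $\pi\in G_k$,
$$V^*_\rho-V^\pi_\rho\le\epsilon_k+V^\pi_{C_k}+2V^\pi_\zeta\le4\epsilon_k,$$
so $G_k\subseteq\Pi_k$. For $\pi\in\Pi_k\subseteq\Pi_{k-1}$,
$$4\epsilon_k\ge V^E_\rho-V^\pi_\rho\ge V^\pi_\zeta-V^E_{C_k}-V^\pi_{C_k}\ge V^\pi_\zeta-2\epsilon_k.\qquad\square$$

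*Proof of Theorem 6.1(i).* Lemma 6.1 gives $V^E_{C_K}\le\epsilon_K<B$. So all states have been visited, and the estimated expert is $\pi^E$. Moreover,
$$Q^E_{C_K}\le\bar\zeta+\epsilon_K.\tag{4}$$
In the Q-version, (4) follows from $\pi^E\in\Pi_{K-1}$. In the V-version, it follows from $\bar\zeta\ge\zeta$ and $Q^E_{C_K}-\zeta=Q^E_{C_K-\zeta}\le EV^*_{C_K-\zeta}\le\epsilon_K$.

For $W\in\{\bar V,\check V\}$, Lemma 3.1 and $\mathcal E$ let us write
$$(E-\gamma P)W=(E-\gamma'P')U,\qquad(E-\gamma\widehat P_K)W=(E-\gamma'P')U+e,\qquad|e|\le C_K.$$
Put $u=V^E_e$, so that $|u|\le\epsilon_K$. In each direction we choose a Q-function and read off its reward from (F3).

*First inequality* ($W=\bar V$). Here $Q^*_{\bar r}=EU-\bar\zeta$. Let $Q$ equal $U+u$ on expert pairs and $Q^*_{\bar r}-\epsilon_K$ elsewhere. Then $\|Q-Q^*_{\bar r}\|\le\epsilon_K$ and $\max_aQ=U+u$. So $Q=Q^*_{\hat r}$ for $\hat r=Q-\gamma'P'(U+u)$, and
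$$(E-\gamma\widehat P_K)\bar V-\hat r=EU+Q^E_e-Q.$$
The right side vanishes on expert pairs. Elsewhere it equals $Q^E_e+\bar\zeta+\epsilon_K$, which is nonnegative by (4). Hence $\hat r\in\widehat{\mathcal R}_K$.

*Second inequality* ($W=\check V$). Since $e-\check\zeta\le C_K-\zeta$, Lemma 6.1 gives $Q^*_{\check r}\le EU+\epsilon_K$. On expert pairs, $Q^*_{\check r}\ge V^E_{\check r}=U+u\ge U-\epsilon_K$. Raise $Q^*_{\check r}$ by $\epsilon_K$ on expert pairs and lower it by $\epsilon_K$ elsewhere. The expert is greedy for the resulting function, which by (F3) is $Q^*_r$ for some $r\in\mathcal R'=\mathcal R$. □

*Proof of Theorem 6.1(ii).* We compare every batch with one fixed allocation. The stopping rule gives $\epsilon_K<\epsilon_k$ for $k<K$. Put
$$\kappa=\epsilon_K/\epsilon_{K-1}<1,\qquad w=(1-\gamma')\epsilon_K+\kappa\zeta,$$
and in the Q-version replace $w$ by $\min\{w,\epsilon_K\}$.

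The bound $V^\pi_\zeta\le6\epsilon_k$ on $\Pi_k$ also holds for $k=0$, because $V^\pi_\zeta=V^*_{\tilde r}-V^\pi_{\tilde r}\le2\epsilon_0$. So $V^\pi_w\le\epsilon_K+6\kappa\epsilon_k$ for $0\le k<K$ and $\pi\in\Pi_k$. Using $Q^\pi_w=w+\gamma'P'V^\pi_w$ in the Q-version, we obtain in both versions
$$\Phi(\pi,w)\le2\epsilon_K+6\kappa\epsilon_k\le8\epsilon_k.\tag{5}$$
Let $M(s,a)$ be the least positive integer with $f(M(s,a))\le w(s,a)/16$, and let $m=\sum_{s,a}M(s,a)$.

*The batch size is less than $m$.* For $k=K-1$, the middle expression in (5) equals $8\epsilon_K$. If $n_{\max}\ge m$, the allocation $M$ would give $\epsilon_K\le\epsilon_K/2$. This is impossible, since $\Pi_{K-1}$ is nonempty and the widths are positive.

*Every batch after the first makes geometric progress.* Let $\theta=n_{\max}/(3m)<1$. The allocation $\nu=\lceil\theta M\rceil+1$ has total at most $n_{\max}/3+2SA\le n_{\max}$. It visits every state, and $N_k+\nu\ge(1-\theta)N_k^++\theta M$. Since $f$ is decreasing and convex,
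$$C(N_k+\nu)\le(1-\theta)C_k+\theta w/16.$$
For $1\le k<K$, nesting and (5) now give $\epsilon_{k+1}\le(1-\theta/2)\epsilon_k$. Thus $(K-1)\theta/2\le\log(\epsilon_1/\epsilon_K)$, and
$$n\le Kn_{\max}\le m\Big(1+6\log\frac{\epsilon_1}{\epsilon_K}\Big).$$
Here $\epsilon_1\le f(1)/(1-\gamma')$, as one sample per pair is an admissible allocation.

*The size of $m$.* Fix a pair and let $c=512\gamma^2B^2/w^2$. The condition $f(x)\le w/16$ reads $x\ge c\,\ell(1)+2c\log x$. Since $\log x\le x/(4c)+\log(4c)$,
$$M\le1+2c\,\ell(1)+4c\log(1+4c).$$
Finally, $c\le512\,T$ in the V-version and $c\le512\,(T+\gamma^2B^2/\epsilon_K^2)$ in the Q-version. Summing over pairs proves (ii). In case (b) of Lemma 4.1, the factor $S$ enters through $\ell(1)$. □

## B. Related Works

The setting, the explicit form of the feasible set, the widths and TRAVEL are due to RMR; see also the conference version by Metelli et al. (2021). Their minimax allocation follows Zanette et al. (2019), and our comparison with an allocation whose widths scale with the gaps is taken from these works. Lindner et al. (2022) adapt RMR's approach to episodic exploration. We know of no independent proof of the theorem and of no earlier counterexample.

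RMR's argument passes through an error propagation theorem, two simulation lemmas, the performance difference lemma, five statements on policy sets (Lemmas B.5–B.8 and Corollary B.2) and a Lambert function estimate. The proof in Appendix A.3 uses none of these results.

Metelli et al. (2023) already replaced the Hoeffding step by an $L_1$ bound on the model, and proved that an extra factor $S$ is necessary in their finite-horizon setting. Proposition 5.1(b) is an elementary instance of that phenomenon. Tracking rewards through a fixed potential and gap is the reward mapping viewpoint of Zhao et al. (2023).

The role of shaping subspaces in transfer, which underlies Lemma 3.1, appears for regularized IRL in Cao et al. (2021) and Schlaginhaufen & Kamgarpour (2024). Offsetting uncertainty by gaps is related to the clipping technique of Simchowitz & Jamieson (2019). The geometric progress step adapts the classical analysis of greedy algorithms (Nemhauser et al., 1978).
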